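\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\ld}{\lambda}
\newcommand{\hd}{\hat d}
\newcommand{\go}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\debt}{debt}

\begin{document}
\title{A Rate-Distortion Theorem for Similarity-Based Supervisory Control under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under partial observation there is in general no most permissive safe supervisor, and one may ask how similar to a desired language a safe behavior can be. We study this question for the Hamming distance, finite plants, and regular prefix closed specifications. The tolerance at horizon $n$ is the largest distance from a desired string of length at most $n$ to the controlled behavior. For families of $2^{Rn}$ safe and nonblocking supervisors, where $R>0$, we prove that the least tolerance per event converges, that the limit is given by an entropy formula, and that it is computable to any precision. The same holds for a single supervisor, provided that the plant can return to its initial state in two ways that the supervisor can recognize and tell apart. For one four-state plant the limit is transcendental. For one five-state plant, nearly optimal supervisors need a number of states exponential in $n$.
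\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the supervisory control theory of Ramadge and Wonham \cite{RW87,CL99}, a fully observed discrete event system (DES) that can be controlled safely has a largest safe behavior. Under partial observation \cite{LW88} this fails, and the designer faces many incomparable supervisors. Yin and Lafortune have shown how to synthesize a safe and nonblocking supervisor that is maximal for inclusion \cite{YL16}, and how to make a maximal safe supervisor contain a required behavior \cite{YL17}. Inclusion, however, does not say how much of the desired behavior must be lost.

Cao and Ying \cite{CY06} proposed a way to measure such a loss. They put a metric on the events, extend it to strings with weights $2^{-i}$, and look for a controllable language that is close to the specification in the Hausdorff metric. With these weights, late events hardly count. Among the problems left open in \cite{CY06} are the Hamming distance, observability, and nonblocking. Here we take up the three together. In the spirit of Lafortune and Lin \cite{LL91}, we distinguish legal behavior from desired behavior. Legality and nonblocking must hold exactly, while every desired string should be close to some string of the controlled system. The worst such distance, over desired strings of length at most $n$, is called the \emph{tolerance}. If the legal and desired languages coincide, it is the Hausdorff distance at horizon $n$, and we are in the case of \cite[Sec.~IV]{CY06} in which a realization has no elements outside the specification.

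Distances per event between two \emph{given} regular languages have received much attention. Benedikt, Puppis, and Riveros \cite{BPR14} compute the asymptotic edit cost, Colcombet and Daviaud \cite{CD16} compare distance automata approximately, and Fisman and Meirom \cite{FM26} study asymptotic Hausdorff distances. For the Hamming distance, Meyerovitch and Young \cite{MY26} prove that the covering radius of a primitive sofic shift is rational and computable. This line of work bears on our problem when a largest admissible behavior exists. Otherwise one of the two languages has to be designed, and it need not be regular.

We shall see that this design problem is one of source coding. A supervisor turns observations into decisions, as a decoder turns a message into a reproduction. To approximate a desired string, we may pick a controlled string whose early observations differ slightly from the desired ones, and which thereby selects good later decisions. For repeated memoryless games, this use of actions as signals was analyzed by Gossner, Hern\'andez, and Neyman \cite{GHN03,GHN06} and by Cuff and Zhao \cite{CZ11}. We take from them the balance between a mutual information and a conditional entropy, the scheme of covering followed by binning, and the chain rule behind the converse. A DES brings further difficulties. Its state is hidden, its supervisor cannot count the events that have occurred, its desired strings are arbitrary members of a regular language, and both plant and specification may make irreversible moves. Moreover, to obtain an algorithm we need error bounds that are explicit in the data.

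Our main result concerns families of $2^{Rn}$ supervisors, one of which is selected before the run. For every finite plant, every regular prefix closed specification, and every $R>0$, the least tolerance per event converges. Its limit is approximated, with an explicit error, by a finite-dimensional entropy program, and is therefore computable. No connectivity assumption is made. We deduce the same conclusions for a single supervisor when the plant has two recognizable returns to its initial state, as does a machine that is seen to become idle after either a normal cycle or a repair. To our knowledge, these are the first characterizations of the optimal Hamming tolerance per event under partial observation. Two small examples show that the optimum can be transcendental, and that every fixed finite-state supervisor can stay a positive distance away from it.

Section II fixes notation. Section III defines the tolerance and the entropy program. Section IV states and proves the two theorems. The examples are given in Section V, and Section VI discusses what remains open.

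\section{Preliminaries}
The plant is a finite deterministic automaton $G=(Q,E,\delta,q_0,Q_m)$ with partial transition function $\delta$ and marked states $Q_m$. The nonempty event set has two unrelated partitions, $E=E_c\cup E_{uc}$ into controllable and uncontrollable events and $E=E_o\cup E_{uo}$ into observable and unobservable ones. The projection $P$ erases every symbol outside $E_o$. We write $\epsilon$ for the empty string and $l(s)$ for the length of $s$.

Let $\Gamma=\{\gamma:E_{uc}\subseteq\gamma\subseteq E\}$. A \emph{supervisor} is a map $S:E_o^*\to\Gamma$. The language $L(S/G)$ consists of the strings of $G$ in which each event belongs to $S(P(s))$, where $s$ is the prefix preceding that event. Legality is specified by a set of \emph{bad} states; any regular prefix closed legal language can be so expressed after refining $G$. A supervisor is \emph{admissible} if no string of $L(S/G)$ reaches a bad state and each has an extension in $L(S/G)$ that reaches $Q_m$. The second condition is void if $Q_m=Q$. We use the following result of \cite{YL16}: it is decidable whether a finite partially observed plant has an admissible supervisor. Throughout, we assume that $G$ has one.

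The desired behavior is a nonempty prefix closed language $K\subseteq E^*$, generated by a finite deterministic automaton. Let $d$ be a metric on $E$ with rational values in $[0,1]$. Add a blank symbol $\Box$ at distance $1$ from every event, and put $\Sigma=E\cup\{\Box\}$. After padding two strings on the right with blanks to a common length, we set
$$\hd(s,t)=\sum_i d(s_i,t_i).$$
This is the metric of \cite{CY06} without the weights. For discrete $d$ it is the Hamming distance.

Logarithms are binary, $H$ and $I$ denote entropy and mutual information, and $H_2$ is the binary entropy function. The \emph{type} of a sequence of length $\ell$ is its empirical distribution, and such distributions are called \emph{$\ell$-types}. We need two standard facts about fixed finite alphabets \cite[Ch.~2]{CK11}. First, the number of $\ell$-types is polynomial in $\ell$. Second, if the law $\nu$ of a pair $(U,V)$ is an $\ell$-type and $\mathbf u$ has the law of $U$ as its type, then the number of $\mathbf v$ such that $(\mathbf u,\mathbf v)$ has type $\nu$ is $2^{\ell H(V|U)+O(\log\ell)}$. This number does not depend on $\mathbf u$, and the error term is uniform in $\nu$.

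\section{Average Tolerance}
We start with the quantity to be minimized.

\begin{Def}
The \emph{tolerance} at horizon $n$ of a nonempty family $\mathscr S$ of admissible supervisors is
$$\rho_n(\mathscr S)=\max_{s\in K,\ l(s)\le n}\ \min_{S\in\mathscr S}\ \min_{t\in L(S/G)}\hd(s,t).$$
We write $\rho_n(S)$ for $\rho_n(\{S\})$. For $M\ge1$, let $\ld_n(M)$ be the least tolerance of a family with at most $M$ members. For $R>0$, let $\Lambda^+(R)$ and $\Lambda^-(R)$ be the upper and lower limits of $\ld_n(2^{Rn})/n$.
\end{Def}

Since $L(S/G)$ is prefix closed, only strings $t$ with $l(t)\le l(s)$ matter. In particular, if $L(S/G)\subseteq K$, then $\rho_n(S)$ is the Hausdorff distance between the parts of $K$ and $L(S/G)$ of length at most $n$.

\begin{Lem}\label{Lcont}\

1) \ $\ld_n(M)\le\ld_{n+1}(M)\le\ld_n(M)+1$.

2) \ The limits $\Lambda^\pm(R)$ are unchanged if $n$ is restricted to the multiples of a fixed integer.

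3) \ If $0<R\le R'$, then $\Lambda^\pm(R')\le\Lambda^\pm(R)\le\Lambda^\pm(R')+1-R/R'$.
\end{Lem}
\begin{IEEEproof}
For 1), approximate a string by an approximation of its prefix of length $n$. As $\ld_n(M)$ is nonincreasing in $M$, it follows that
$$\ld_n(2^{Rn})\le\ld_{n'}(2^{R'n'})+n-n'\qquad\text{whenever } n'\le n\text{ and }R'n'\le Rn.$$
Taking $R'=R$ and comparing $n$ with the neighboring multiples gives 2). Taking $n'=\lfloor nR/R'\rfloor$, which runs through all large integers, gives 3).
\end{IEEEproof}

Next we describe all admissible supervisors by one finite graph. For $Z\subseteq Q$ and $\gamma\in\Gamma$, let $U(Z,\gamma)$ be the set of states reached from $Z$ by strings over $\gamma\cap E_{uo}$. For $e\in\gamma\cap E_o$, let $\Delta(Z,\gamma,e)$ be the set of $e$-successors of these states; for $e\in E_o\setminus\gamma$, let it be empty. The \emph{estimates} of a supervisor $S$ are $Z_\epsilon=\{q_0\}$ and $Z_{we}=\Delta(Z_w,S(w),e)$. We say that $S$ is \emph{admissible from $Z$} if it is admissible for the plant started at each state of $Z$, and we put
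$$\Gamma(Z)=\{S(\epsilon):S\text{ is admissible from }Z\}.$$

\begin{Lem}\label{Lglue}
A supervisor $S$ with $S(\epsilon)=\gamma$ is admissible from $Z$ if and only if:

1) \ $U(Z,\gamma)$ contains no bad state;

2) \ from each state of $U(Z,\gamma)$, a string over $\gamma\cap E_{uo}$ leads to a state that is marked or has an outgoing event in $\gamma\cap E_o$;

3) \ for each $e\in E_o$, the supervisor $w\mapsto S(ew)$ is admissible from $\Delta(Z,\gamma,e)$.

\noindent The sets $\Gamma(Z)$ are computable.
\end{Lem}
\begin{IEEEproof}
Condition 3) says exactly that the controlled strings containing an observable event end in states that are not bad and can be extended to a marked state. Given 3), conditions 1) and 2) say the same about the remaining strings. Thus $\gamma\in\Gamma(Z)$ if and only if 1) and 2) hold and each nonempty $\Delta(Z,\gamma,e)$ has an admissible supervisor. To decide the last condition, add a new initial state with fresh uncontrollable and unobservable transitions to the states of that set, and apply \cite{YL16}.
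\end{IEEEproof}

The \emph{control graph} has a vertex $(Z,\gamma,q)$ whenever $\gamma\in\Gamma(Z)$ and $q\in U(Z,\gamma)$. The vertices $(\{q_0\},\gamma,q_0)$ are \emph{initial}. Let $e\in\gamma$ and $q'=\delta(q,e)$. If $e$ is unobservable, an edge labeled $e$ goes from $(Z,\gamma,q)$ to $(Z,\gamma,q')$. If $e$ is observable, such an edge goes to every $(Z',\gamma',q')$ with $Z'=\Delta(Z,\gamma,e)$ and $\gamma'\in\Gamma(Z')$. The \emph{specification graph} is the transition graph of the automaton for $K$, with its initial state as initial vertex. To each graph we add a vertex $\bot$, and an edge labeled $\Box$ from every vertex, including $\bot$, to $\bot$. The paths from the initial vertex of the specification graph then spell the padded strings of $K$.

The \emph{record} of a path in the control graph is the sequence $(e_1,\gamma_1)\cdots(e_r,\gamma_r)$ of its observable events, each paired with the decision in the vertex it enters. Its \emph{observation} is $e_1\cdots e_r$. The path \emph{follows} a map $f$ if $\gamma_i=f(e_1\cdots e_i)$ for $1\le i\le r$. By Lemma \ref{Lglue}, if $S$ is admissible, every padded string of $L(S/G)$ labels a path from $(\{q_0\},S(\epsilon),q_0)$ that follows $S$.

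For the converse, call a set of finite paths \emph{consistent} if they start at the same initial vertex and, whenever two of them have the same first $i$ observable events, their records have the same first $i$ entries.

\begin{Lem}\label{Lreal}
Let $\Pi$ be a nonempty consistent set, and suppose that $\Pi$ is finite or $Q_m=Q$. Then there is an admissible $S$ such that every path of $\Pi$ spells a padded string of $L(S/G)$.
\end{Lem}
\begin{IEEEproof}
Let $W$ be the set of prefixes of the observations of $\Pi$. The common initial vertex and the records define $S$ on $W$, with $S(w)\in\Gamma(Z_w)$. If $w\in W$ and $we\notin W$, let $S$ continue after $we$ as a supervisor admissible from $Z_{we}$; one exists by Lemma \ref{Lglue}. Every path of $\Pi$ follows $S$. Conditions 1) and 2) of Lemma \ref{Lglue} depend only on $(Z,\gamma)$, so they hold at each $w\in W$. Hence no bad state is reached, which suffices if $Q_m=Q$. If $W$ is finite, admissibility follows from Lemma \ref{Lglue} by induction from the longest words of $W$ down to $\epsilon$.
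\end{IEEEproof}

Let $N\ge2$ bound the number of vertices of either graph. Choose $p\ge1$ such that the Boolean $p$th powers of both adjacency matrices are idempotent; such a $p$ exists because the powers lie in a finite semigroup. Write $v\go v'$ if there is a path of length $p$ from $v$ to $v'$. For each $i\ge1$, this is equivalent to the existence of a path of length $ip$, so $\go$ is transitive. The vertices with $v\go v$ split into \emph{classes} under mutual reachability by $\go$. A \emph{chain} is a sequence of classes $C_1,\dots,C_m$, repetitions allowed, such that $v_0\go v_1\go\cdots\go v_m$ for some initial vertex $v_0$ and some (equivalently, all) $v_j\in C_j$. For example, $\{\bot\},\dots,\{\bot\}$ is a chain.

Fix a positive multiple $k$ of $p$ and an integer $m\ge1$. We shall use horizons
\begin{equation}\label{En}
n=m\ell(k+p),\qquad \ell\ge N.
\end{equation}
Divide the $n$ positions into $m$ \emph{epochs} of $\ell$ \emph{slots}, and each slot into a \emph{link} of length $p$ followed by a \emph{block} of length $k$. The vertices of a path at the two ends of the blocks are its \emph{checkpoints}.

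\begin{Lem}\label{Lchain}
For each path of length $n$ from an initial vertex of either graph, there is a chain $C_1,\dots,C_m$ such that, for all but at most $N$ indices $j$, every checkpoint of epoch $j$ lies in $C_j$.
\end{Lem}
\begin{IEEEproof}
The starting vertex and each checkpoint are related by $\go$ to all later checkpoints. Among the $2\ell>N$ checkpoints of epoch $j$, some vertex repeats; let $C_j$ be its class. These classes form a chain. Let $v$ and $v'$ be the first and last checkpoints of the epoch. If $v'\go v$, all its checkpoints lie in $C_j$. Otherwise $v$ is not a checkpoint of any later epoch, and this can happen at most $N$ times.
\end{IEEEproof}

We call an epoch \emph{steady} if all its checkpoints lie in $C_j$.

An \emph{action} is a tuple $a=(v,v',r,f)$, where $v,v'$ are vertices of the control graph, $0\le r\le k$, and $f$ maps the observations of length at most $k$ to $\Gamma$. Its \emph{outcomes} are the labels of the paths of length $k$ from $v$ to $v'$ that follow $f$ and have exactly $r$ observable events. The action \emph{belongs to} a class $C$ if $v,v'\in C$. Every class has an action with an outcome, obtained from a cycle of length $k$. For a class $D$ of the specification graph, let $K_D$ be the nonempty set of labels of the paths of length $k$ with both ends in $D$. We are now in a position to define the entropy program.

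\begin{Def}
A \emph{profile} is a sequence $\mu=(\mu_1,\dots,\mu_m)$ such that, for some chain $D_1,\dots,D_m$ of the specification graph, $\mu_j$ is a distribution on $K_{D_j}$. A \emph{response} to $\mu$ is a sequence $\nu=(\nu_1,\dots,\nu_m)$ such that, for some chain $C_1,\dots,C_m$ of the control graph, $\nu_j$ is the law of a triple $(X_j,A_j,Y_j)$ in which $X_j$ has law $\mu_j$, $A_j$ is an action belonging to $C_j$, and $Y_j$ is an outcome of $A_j$. We set
\begin{align*}
\dist(\nu)&=\frac1{m(k+p)}\sum_{j=1}^m\mathbb E\,\hd(X_j,Y_j),\\
\debt(\nu)&=\frac1{m(k+p)}\max_{0\le j\le m}\sum_{i=1}^j\big[I(X_i;A_i)-H(P(Y_i)\mid X_i,A_i)\big],
\end{align*}
and, for $R\ge0$,
$$F_{k,m}(R)=\sup_\mu\ \min\{\dist(\nu):\nu\text{ is a response to }\mu\text{ and }\debt(\nu)\le R\}.$$
\end{Def}

The minimum exists by compactness, since constant $A_j$ and $Y_j$ give debt $0$. Intuitively, $I(X_i;A_i)$ is the information that the supervisor needs in epoch $i$, and $H(P(Y_i)\mid X_i,A_i)$ is the information that it can receive there. A surplus can be kept for later use but cannot be spent in advance, which explains the maximum over $j$.

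\section{Optimal Tolerance}
Put $\sigma=\log|\Sigma|\ge1$ and
$$\eta=\eta(k,m)=\frac{N\sigma}{m}+\frac{p\sigma+\log(N^2(k+1))}{k}.$$
This number tends to $0$ as $k,m\to\infty$. Our main result is the following.

\begin{Thm}\label{Tmain}
For every $R>0$, the limit $\Lambda(R)=\lim_n\ld_n(2^{Rn})/n$ exists, and
$$|\Lambda(R)-F_{k,m}(R)|\le\eta\,(1+1/R)$$
for all $m\ge1$ and all positive multiples $k$ of $p$. There is an algorithm that, given the data of Section II and rationals $R,\varepsilon>0$, computes $\Lambda(R)$ to within $\varepsilon$.
\end{Thm}

A single supervisor can imitate a small family if the plant is able to tell it which member to use.

\begin{Def}
The plant has \emph{two returns} $t_0,t_1$ if there is an admissible supervisor $S^\circ$ such that $t_0,t_1\in L(S^\circ/G)$, both strings end with an observable event, neither of $P(t_0),P(t_1)$ is a prefix of the other, and the estimates of $S^\circ$ after $P(t_0)$ and after $P(t_1)$ equal $\{q_0\}$.
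\end{Def}

This is a reachability condition in the finite graph with edges $Z\to\Delta(Z,\gamma,e)$, $\gamma\in\Gamma(Z)$. It asks for a set $Z$ reachable from $\{q_0\}$, a decision $\gamma\in\Gamma(Z)$, and two distinct observable events whose successors can both reach $\{q_0\}$. Hence it can be tested, and returns can be found when they exist.

\begin{Thm}\label{Tsingle}
Suppose that the plant has two returns $t_0,t_1$, and let $\kappa=l(t_0)+l(t_1)$. Then $\ld^*=\lim_n\ld_n(1)/n$ exists, equals $\lim_{R\downarrow0}\Lambda(R)$, and is computable to any precision. Moreover,
$$|\ld^*-F_{k,m}(\sqrt\eta)|\le\eta+(\kappa+1)\sqrt\eta.$$
If also $Q_m=Q$, then one admissible supervisor $S$, independent of $n$, satisfies $\rho_n(S)/n\to\ld^*$.
\end{Thm}

The proof of Theorem \ref{Tmain} takes two steps: we build supervisors from responses, and then responses from supervisors. In both steps $k$ and $m$ are fixed, $n$ is given by (\ref{En}), and $\ell\to\infty$. All alphabets are therefore fixed, and error terms are uniform over types. The first step uses the following standard covering and binning lemma, whose proof we include for completeness.

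\begin{Lem}\label{Lcode}
Let $\ell$ be large, and let the law $\nu$ of $(X,A,Y)$ be an $\ell$-type. There are nonnegative integers
$$g\le\ell I(X;A)+O(\log\ell),\qquad h\ge\ell H(P(Y)\mid X,A)-O(\log\ell),$$
a list of $2^g$ sequences of $\ell$ actions, and a map $\varphi$ from sequences of $\ell$ block observations to $\{0,1\}^h$, with the following properties.

1) \ For each $\mathbf x$ of type $\nu_X$, some $\mathbf a$ in the list makes $(\mathbf x,\mathbf a)$ of type $\nu_{XA}$.

2) \ For each $(\mathbf x,\mathbf a)$ of type $\nu_{XA}$ and each $\beta\in\{0,1\}^h$, some $\mathbf y$ makes $(\mathbf x,\mathbf a,\mathbf y)$ of type $\nu$ and satisfies $\varphi(P(y_1),\dots,P(y_\ell))=\beta$.
\end{Lem}
\begin{IEEEproof}
A uniformly random sequence of type $\nu_A$ suits a given $\mathbf x$ with probability $\xi=2^{-\ell I(X;A)+O(\log\ell)}$. Take the least $g$ with $2^g\ge\ell^2/\xi$, and draw the list independently. Each $\mathbf x$ is missed with probability at most $\exp(-\ell^2)$. As there are $2^{O(\ell)}$ sequences $\mathbf x$, some list satisfies 1).

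Given $(\mathbf x,\mathbf a)$, there are $B=2^{\ell H(P(Y)|X,A)+O(\log\ell)}$ sequences $\mathbf o$ such that the type of $(\mathbf x,\mathbf a,\mathbf o)$ is the law of $(X,A,P(Y))$. Each comes from a $\mathbf y$ of the required joint type: among the positions carrying a given $(x,a,o)$, distribute the values $y$ with $P(y)=o$ in the numbers prescribed by $\nu$. If $B<\ell^2$, take $h=0$. Otherwise take the largest $h$ with $\ell^22^h\le B$, and choose $\varphi$ uniformly at random. Each of the $2^{O(\ell)}$ triples $(\mathbf x,\mathbf a,\beta)$ fails with probability at most $(1-2^{-h})^B\le\exp(-\ell^2)$. So some $\varphi$ satisfies 2).
\end{IEEEproof}

\begin{Prop}\label{Pdirect}
For every $R\ge0$, we have $\Lambda^+(R+\eta)\le F_{k,m}(R)+\eta$.
\end{Prop}
\begin{IEEEproof}
Fix the objects of Lemma \ref{Lcode} for every $\ell$-type. In the control graph, fix a path of length $p$ for every pair $v\go v'$. Also fix, for every vertex that admits one, a path of length $p$ to it from an initial vertex. We assign a \emph{key} and a path $\pi_s$ to each padded string $s$ of $K$ of length $n$, and then give each key one supervisor.

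\emph{Choice of actions.} Apply Lemma \ref{Lchain} to $s$, obtaining a chain $D_1,\dots,D_m$. In each unsteady epoch $j$, replace all blocks by a fixed member of $K_{D_j}$. Let $\mathbf x^j$ be the resulting sequence of blocks of epoch $j$. The types $\mu_j$ of these sequences form a profile.

Take an optimal response with debt at most $R$. Round its probabilities up or down to multiples of $1/\ell$, keeping zeros and keeping the marginals $\mu_j$; this is possible since each $\ell\mu_j(x)$ is an integer. By uniform continuity, we obtain a response $\nu$ made of $\ell$-types with
$$\dist(\nu)\le F_{k,m}(R)+o(1),\qquad\debt(\nu)\le R+o(1).$$
Let $g_j,h_j,\varphi_j$ belong to $\nu_j$. Choose $\mathbf a^j$ for $\mathbf x^j$ by 1) of Lemma \ref{Lcode}. Its place in the list is a word of $g_j$ bits. Concatenate these $m$ words, append infinitely many zeros, and call the result the \emph{message}.

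\emph{Choice of outcomes.} Put
$$h_0=\max_{1\le j\le m}\Big(\sum_{i=1}^jg_i-\sum_{i=1}^{j-1}h_i\Big).$$
Cut from the message consecutive words $\beta_0,\beta_1,\dots,\beta_m$ of lengths $h_0,h_1,\dots,h_m$. The key of $s$ is $(\nu,\beta_0)$. For $j\ge1$, choose $\mathbf y^j$ for $(\mathbf x^j,\mathbf a^j,\beta_j)$ by 2) of Lemma \ref{Lcode}. By the definition of $h_0$, the word $\beta_0\cdots\beta_{j-1}$ contains the first $j$ list positions. Therefore:
\begin{quote}
$(*)$ \ $\mathbf a^j$ is determined by the key and the block observations of the epochs before $j$.
\end{quote}
Since $H(P(Y_j)\mid X_j,A_j)\le k\sigma$, we have $h_0\le n\debt(\nu)+\ell k\sigma+O(\log\ell)$. There are polynomially many $\nu$, so the number of keys is at most $2^{n(R+\sigma/m)+o(n)}$. For large $\ell$ this is less than $2^{n(R+\eta)}$.

\emph{The path.} Each entry of $\mathbf y^j$ is an outcome of the corresponding action; use a path witnessing this as the block of $\pi_s$. The actions belong to the classes of a chain, so the fixed paths of length $p$ can serve as links, starting from an initial vertex. If $t$ is the label of $\pi_s$, then charging $1$ for every position in a link or in an unsteady epoch gives
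$$\hd(s,t)/n\le\dist(\nu)+p/k+N/m\le F_{k,m}(R)+\eta+o(1).$$

\emph{Consistency.} Compare two paths with the same key. By $(*)$ their first actions agree, so they start at the same vertex. Suppose that their block observations agree in all slots before a given one. By $(*)$, their actions agree up to and including that slot, and hence so do their links. An action and an observation determine the record of a block, so the two records agree up to the start of the given block.

If the observations first differ in that block, both have the same length $r$ and both blocks follow the same map $f$. The records then agree before the first differing observable event, which occupies the same place in the two complete observations. If no block observations differ, the records are equal. Thus the paths with a given key are consistent, and Lemma \ref{Lreal} provides one admissible supervisor for them. Part 2) of Lemma \ref{Lcont} completes the proof.
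\end{IEEEproof}

The second step shows that no family of supervisors can do better.

\begin{Prop}\label{Pconv}
For every $R>0$, we have $F_{k,m}(R+\eta)\le\Lambda^-(R)+\eta$.
\end{Prop}
\begin{IEEEproof}
Let $\mu$ be a profile with chain $D_1,\dots,D_m$. Choose $\ell$-types $\mu^\ell_j$ on $K_{D_j}$ converging to $\mu_j$. Let $T_j$ be the set of sequences of type $\mu_j^\ell$, and put $T=T_1\times\cdots\times T_m$. For $\mathbf x\in T$, insert suitable links before its blocks to obtain a padded string $s(\mathbf x)$ of $K$ of length $n$.

Fix an optimal family of at most $2^{Rn}$ supervisors. For each $\mathbf x$, choose a member $S$ and a path of length $n$ from an initial vertex that follows $S$ and whose label is within $\ld_n(2^{Rn})$ of $s(\mathbf x)$. To each block of this path attach the action $(v,v',r,f)$ defined as follows: $v,v'$ are its checkpoints, $r$ is its number of observable events, and $f(w')=S(ww')$, where $w$ is the observation of the path before the block. The label of the block is an outcome of this action. Let $\nu_j$ be the joint type of the desired blocks, actions, and outcomes in epoch $j$, and let $(X_j,A_j,Y_j)$ have this law.

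Consider these types together with the chain and the set of steady epochs that Lemma \ref{Lchain} gives for the path. These data take polynomially many values. Hence they are constant on some $T'\subseteq T$ with $|T'|\ge|T|\,2^{-O(\log\ell)}$, and from now on they denote their values on $T'$. Fix $j$, and let $V_j$ be the number of restrictions of members of $T'$ to the first $j$ epochs. Each restriction has at most $|T_{j+1}|\cdots|T_m|$ extensions, so
\begin{equation}\label{Elow}
\log V_j\ge\ell\sum_{i\le j}H(X_i)-O(\log\ell).
\end{equation}

For an upper bound, fix the supervisor $S$ and, for each slot of the first $j$ epochs, the label of the link of the controlled path and the triple $(v,v',r)$. There are at most
$$2^{Rn}\big(|\Sigma|^pN^2(k+1)\big)^{m\ell}$$
ways to do so. The action $a_b$ of block $b$ is now a function of the earlier block observations $o_1,\dots,o_{b-1}$. Give an arbitrary sequence $(x_b,o_b)_{b\le j\ell}$ the weight
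$$\prod_{b\le j\ell}\Pr\big[X_{i(b)}=x_b,\ P(Y_{i(b)})=o_b\ \big|\ A_{i(b)}=a_b\big],$$
where $i(b)$ is the epoch of $b$, and a factor is $0$ if its condition has probability $0$. Summing from the last block to the first shows that the total weight is at most $1$. A sequence arising from $T'$ with the fixed choices has the prescribed joint types, so its weight is exactly $2^{-\ell\sum_{i\le j}H(X_i,P(Y_i)|A_i)}$. Consequently,
\begin{equation}\label{Eup}
\log V_j\le Rn+m\ell\big(p\sigma+\log(N^2(k+1))\big)+\ell\sum_{i\le j}H(X_i,P(Y_i)\mid A_i).
\end{equation}
By the chain rule, $H(X)-H(X,P(Y)\mid A)=I(X;A)-H(P(Y)\mid X,A)$. Thus (\ref{Elow}) and (\ref{Eup}) give, for every $j$,
$$\frac1{m(k+p)}\sum_{i\le j}\big[I(X_i;A_i)-H(P(Y_i)\mid X_i,A_i)\big]\le R+\eta-\frac{N\sigma}m+o(1).$$

In each unsteady epoch $i$, replace $(A_i,Y_i)$ by a constant action belonging to $C_i$ and a constant outcome of it. The $i$th summand, which was at least $-k\sigma$, becomes $0$, and the expected distance grows by at most $k$. We obtain a response $\nu^\ell$ to $(\mu_1^\ell,\dots,\mu_m^\ell)$ with
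$$\debt(\nu^\ell)\le R+\eta+o(1),\qquad\dist(\nu^\ell)\le\ld_n(2^{Rn})/n+N/m.$$
By Lemma \ref{Lcont} and compactness, there is a sequence of $\ell$ along which $\ld_n(2^{Rn})/n\to\Lambda^-(R)$, the chain is constant, and $\nu^\ell$ converges. The limit is a response to $\mu$ with debt at most $R+\eta$ and distance at most $\Lambda^-(R)+\eta$. Since $\mu$ was arbitrary, the proposition follows.
\end{IEEEproof}

With both steps in hand, we turn to the theorems.

\begin{IEEEproof}[Proof of Theorem \ref{Tmain}]
By Lemma \ref{Lcont} and Propositions \ref{Pdirect} and \ref{Pconv},
$$\Lambda^+(R)\le\Lambda^+(R+2\eta)+\frac{2\eta}R\le F_{k,m}(R+\eta)+\eta+\frac{2\eta}R\le\Lambda^-(R)+2\eta+\frac{2\eta}R.$$
Letting $k,m\to\infty$ shows that $\Lambda(R)$ exists. In the same way,
$$\Lambda(R)\le\Lambda(R+\eta)+\eta/R\le F_{k,m}(R)+\eta+\eta/R.$$
If $\eta<R$, then also $F_{k,m}(R)\le\Lambda(R-\eta)+\eta\le\Lambda(R)+\eta/R+\eta$. If $\eta\ge R$, this bound is trivial, since $F_{k,m}(R)\le1$.

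It remains to give the algorithm. By Lemma \ref{Lglue}, the two graphs, $N$, and $p$ are computable. For fixed $k,m$ there are finitely many chains. Describe a response by $\mu$ and by the conditional laws $W$ of $(A_j,Y_j)$ given $X_j$. For each pair of chains, $\mu$ and $W$ range over products of simplices, on which $\dist$ and $\debt$ are computable and have computable moduli of continuity.

Given a rational $\zeta\in(0,R/2)$, choose rational grids so fine that moving either $\mu$ or $W$ to a nearest grid point changes both functions by at most $\zeta$. Evaluate $\debt$ on the grids to within $\zeta$. Let $\widehat F$ be the maximum over grid profiles of the least $\dist$ among grid responses with evaluated debt at most $R$. Rounding $\mu$ gives the first of the following inequalities, and rounding $W$ gives the second:
$$F_{k,m}(R+2\zeta)-\zeta\le\widehat F\le F_{k,m}(R-2\zeta)+\zeta.$$
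By the bound just proved and Lemma \ref{Lcont},
$$|\widehat F-\Lambda(R)|\le\zeta+\frac{2\zeta}R+\eta\Big(1+\frac1{R-2\zeta}\Big).$$
We can choose $\zeta,k,m$ in advance to make this less than $\varepsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Tsingle}]
Let $v^\circ=(\{q_0\},S^\circ(\epsilon),q_0)$. Each return labels a path from $v^\circ$ following $S^\circ$. Its last edge is observable and leads to the estimate $\{q_0\}$, so it can be redirected to any initial vertex. Encode the bit $0$ by $t_0t_1$ and the bit $1$ by $t_1t_0$. A word $\beta$ of $j\ge1$ bits then gives a path of length $j\kappa$ that starts at $v^\circ$, revisits $v^\circ$ between returns, and ends at any chosen initial vertex. Call it a \emph{header}.

Let $j$ be a positive multiple of $p$. We claim that
\begin{equation}\label{Emerge}
\ld_n(1)\le\ld_n(2^j)+j\kappa+p.
\end{equation}
We may assume that $n\ge j\kappa+p$. Index an optimal family as $S_\beta$, $\beta\in\{0,1\}^j$. Let $s$ be a padded string of $K$ of length $n$, and let $s'$ be $s$ without its first $j\kappa$ symbols. The vertex reached by $s$ after $j\kappa+p$ steps can also be reached in $p$ steps. So changing only the first $p$ symbols of $s'$ yields a padded string of $K$. Hence some padded string $t$ of some $L(S_\beta/G)$ satisfies $\hd(s',t)\le\ld_n(2^j)+p$.

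Assign to $s$ the header of $\beta$, followed by the path of $t$ under $S_\beta$. These paths are consistent. Indeed, $\{P(t_0),P(t_1)\}$ is a prefix code, so the observation reveals where each return ends and which return it was, and it reveals $\beta$ at the end of the header. Lemma \ref{Lreal} now gives (\ref{Emerge}).

Taking $j=p\lceil Rn/p\rceil$, we find that for every $R>0$,
$$\Lambda(R)\le\liminf_n\ld_n(1)/n\le\limsup_n\ld_n(1)/n\le\Lambda(R)+\kappa R.$$
Thus $\ld^*$ exists and equals $\lim_{R\downarrow0}\Lambda(R)$. Computability follows from Theorem \ref{Tmain}, and so does the error bound, on taking $R=\sqrt\eta$.

Finally, let $Q_m=Q$. Choose a prefix code $(\beta_n)_{n\ge1}$ whose word lengths are multiples of $p$ and are $O(\log n)$. For each large $n$, assign paths as above, always using the header of $\beta_n$ followed by a supervisor optimal at horizon $n$. The union of these sets of paths is consistent. By Lemma \ref{Lreal}, one admissible $S$ satisfies $\rho_n(S)\le\ld_n(1)+O(\log n)$.
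\end{IEEEproof}

\section{Illustrative Examples}
In both examples the metric is discrete, the initial state is $0$, all states are marked, and $K$ is the set of strings of $G$ that avoid the bad state. The tolerance is therefore a Hausdorff distance. The events $c_0,c_1$ are controllable and unobservable. All other events are uncontrollable and observable.

\begin{Eg}\label{Eone}
Let $G$ have states $0,1,2,3$, of which $3$ is bad, and transitions
$$0\xrightarrow{c_0}1,\qquad0\xrightarrow{c_1}2,\qquad1\xrightarrow{c_1}3,\qquad1\xrightarrow{u_0,u_1}0,\qquad2\xrightarrow{u_0,u_1}0.$$
Then $K$ consists of the prefixes of $(\{c_0,c_1\}\{u_0,u_1\})^*$. The only nonempty estimate is $\{0\}$, and a decision is allowed there precisely when it does not enable both $c_0$ and $c_1$. The strings $c_0u_0$ and $c_0u_1$ are two returns. Always enabling $c_0$ gives tolerance $1/2$ per event.
\end{Eg}

\begin{Prop}
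In Example \ref{Eone}, $\ld^*$ is the root $\alpha=0.1100\ldots$ of $H_2(\alpha)=1/2$ in $(0,1/2)$. This number is transcendental.
\end{Prop}
\begin{IEEEproof}
Let $n$ be even, and identify the strings of $K$ of length $n$ with $\{0,1\}^n$ through their subscripts. For an admissible supervisor, the controlled strings of length at most $n$ are prefixes of at most $2^{n/2}$ such strings, one for each observation. Replacing blanks by events does not increase the distance to a desired string of length $n$. So $2^{n/2}$ balls of radius $\ld_n(1)$ cover $\{0,1\}^n$. A ball of radius $\theta n\le n/2$ has at most $2^{nH_2(\theta)}$ points, whence $\ld^*\ge\alpha$.

For the upper bound we use the entropy program. Here $p$ and $k$ are even, and a chain of the specification graph consists of copies of $\{0\}$ followed by copies of $\{\bot\}$. In epochs of the second kind, respond with blanks and a constant action. In epochs of the first kind, use the class formed by the two initial vertices that enable exactly one of $c_0,c_1$. Obtain $Y$ from $X$ by flipping each subscript independently with probability $\alpha$. Let $A$ enable the controllable events of $Y$ in order, whatever is observed, and end at a fixed vertex of the class. For every law of $X$,
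$$I(X;A)\le\tfrac k2\big(1-H_2(\alpha)\big)=\tfrac k2H_2(\alpha)=H(P(Y)\mid X,A).$$
This response has debt $0$ and distance at most $\alpha$. Theorem \ref{Tsingle} gives $\ld^*\le\alpha$.

The equation for $\alpha$ can be written as
$$\Big(\frac{\alpha}{1-\alpha}\Big)^{\alpha}=\frac1{\sqrt2\,(1-\alpha)}.$$
By the Gelfond--Schneider theorem \cite{B75}, an algebraic number other than $0$ and $1$ raised to an irrational algebraic power is transcendental. So $\alpha$ is not an irrational algebraic number. If $\alpha=a/b$ in lowest terms, then $2^ba^{2a}(b-a)^{2(b-a)}=b^{2b}$. Since $a$ and $b-a$ are coprime to $b$, both equal $1$. This gives $\alpha=1/2$, a contradiction.
\end{IEEEproof}

A supervisor in this example is a binary tree code of rate $1/2$, an object familiar in source coding (cf.\ \cite{J69}). The next example shows the effect of keeping information across an irreversible move. We say that a supervisor has \emph{$M$ states} if its decision depends only on the state of an $M$-state deterministic automaton reading the observation.

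\begin{Eg}\label{Etwo}
Let $G$ have states $0,\dots,4$, of which $4$ is bad, and transitions
$$0\xrightarrow{u_0,u_1}0,\quad0\xrightarrow{z}1,\quad1\xrightarrow{c_0}2,\quad1\xrightarrow{c_1}3,\quad2\xrightarrow{c_1}4,\quad2\xrightarrow{z}1,\quad3\xrightarrow{z}1.$$
Then $K$ consists of the prefixes of $\{u_0,u_1\}^*(z\{c_0,c_1\})^*$, and $u_0,u_1$ are two returns. After each $z$, at most one of $c_0,c_1$ may be enabled.
\end{Eg}

\begin{Prop}
In Example \ref{Etwo}, $\ld^*\le0.21$. On the other hand, if $n$ is even, $\varepsilon>0$, and an admissible supervisor $S$ with $M$ states has $\rho_n(S)\le(1/4-\varepsilon)n$, then $M\ge\exp(4\varepsilon^2n)/n$. In particular, every finite-state admissible supervisor has $\liminf_n\rho_n(S)/n\ge1/4$.
\end{Prop}
\begin{IEEEproof}
Put $r=\lceil n/2\rceil$ and $j=\lceil0.04n\rceil$. A uniformly random word of $\{0,1\}^r$ lies within $0.34r$ of a given word with probability $2^{-r(1-H_2(0.34))+o(r)}$, and $1-H_2(0.34)<0.076$. By a union bound, for large $n$ some list of $2^j$ words covers $\{0,1\}^r$ with radius $0.34r$. Let the supervisor read the first $j$ events $u_0,u_1$ as a position in this list. After each $z$, it enables the event given by the next bit of the selected word. Whenever this rule gives no instruction, it enables $c_0$.

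It suffices to approximate strings $s\in K$ of length exactly $n$. Suppose that $s$ has $i$ events in $\{u_0,u_1\}$. Put $i'=i$ if $i\ge j$; otherwise choose $i'\in\{j,j+1\}$ with the parity of $i$. The subscripts of the controllable events of $s$ after position $i'$, padded to length $r$, are within $0.34r$ of a word in the list. Take the controlled string that spells the position of this word in its first $j$ events, has $i'$ events in $\{u_0,u_1\}$, and copies $s$ at positions $j+1,\dots,i$ if $i>j$. Its distance from $s$ is at most $j+1+0.34r=0.21n+O(1)$.

For the lower bound, let $s=zc_{b_1}\cdots zc_{b_{n/2}}$ with independent uniform bits $b_i$. A controlled string without $z$ is at distance at least $n$ from $s$. From its first $z$ onward, any other controlled string is determined, up to truncation, by the position of that $z$ and the state of the supervisor after it. Extend it as far as possible up to length $n$, which does not increase the distance. The positions and subscripts of its controllable events then have at most $nM$ possibilities. For each of them, the $n/2$ even positions disagree with $s$ independently, each with probability at least $1/2$. By Hoeffding's inequality \cite{H63}, there are at most $(1/4-\varepsilon)n$ disagreements with probability at most $\exp(-4\varepsilon^2n)$. Every $s$ must be approximated, so $nM\exp(-4\varepsilon^2n)\ge1$.
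\end{IEEEproof}

\begin{Rem}
The equality $\ld^*=\lim_{R\downarrow0}\Lambda(R)$ can fail without returns. Delete the loops $u_0,u_1$ from Example \ref{Etwo}. A single supervisor then permits only one sequence of controllable events, and $\ld_n(1)=\lfloor n/2\rfloor$. The two supervisors that always enable $c_0$ and always enable $c_1$ together have tolerance at most $n/4$.
\end{Rem}

\section{Conclusion and Discussion}
We have determined how closely, in Hamming distance per event, safe and nonblocking supervisors with partial observation can reproduce a regular prefix closed specification. The answer is a limit of entropy programs with explicit error bounds. It holds for families of any positive rate on every finite plant that has an admissible supervisor, and for a single supervisor on plants with two returns. The examples show that the optimum may be transcendental and may require unbounded memory, although all the data are regular.

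Several questions remain. For a single supervisor without two returns, we do not know whether the tolerance per event always converges, or whether its limit is computable. We have kept legality as an exact regular constraint, so we have not treated the full two-sided problem of \cite{CY06}, in which controlled strings may also leave $K$ by a number of errors proportional to the horizon. Finally, our algorithm establishes computability only. The number of actions is doubly exponential in $k$, and it would be useful to know the complexity of approximating $\Lambda(R)$.

\end{document}
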